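\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\bA{\mathbf{A}}
\def\bL{\mathbf{L}}
\def\bX{\mathbf{X}}
\def\bg{\mathbf{g}}
\def\mm{\mathbf{m}}
\def\bpsi{\boldsymbol{\psi}}
\def\err{\mathcal{E}}
\def\M{\mathcal{M}}
\def\tr{\mathrm{tr}}
\def\Var{\mathrm{Var}}

\title{Near-Minimax Subgraph Sampling for Analytic Graph Neural Networks with Limited Graph Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a graph neural network (GNN) on a sampled subgraph replaces the full training objective by an approximation. With $k$ uniformly sampled nodes, the worst-case error is at least of order $k^{-1/2}$. We determine, up to a factor $k^\epsilon$, how much better a sampler with limited graph information can do. Our setting is a fixed Laplacian GNN architecture with real-analytic activations and loss, and with bounded data and weights. Consider any $n$-node graph with degrees at most $\Delta$ and feature heterophily $h$, and suppose that $k\le n/2$ and $D=k\Delta/n\ge\log n$. We give a sampler that reads the features and labels, makes $Q$ edge queries, and returns $k$ nodes. The induced subgraph reproduces the objective and its gradient, uniformly over the weights, with expected error (truncated at one)
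\[
\mathcal{O}\Big(k^\epsilon\Big(\frac1k+\frac{\sqrt h}{D}+\sqrt{\frac{h}{k+Q}}\Big)\Big).
\]
The sampler does not need to know the architecture. At sampling ratio $1/4$, and for $\Delta$ at least a large multiple of $\log n$, all three terms are necessary for every sampler. On dense graphs, $k^2$ queries thus make $k$ selected nodes almost as accurate as $k^2$ uniform ones. No queries are needed for this rate when the graph is drawn from a smooth kernel of its features. For ReLU networks, in contrast, there are dense graphs on which every $k$-node induced subgraph has error at least of order $k^{-1/2}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Graph neural networks (GNNs) have weights that do not depend on the size of the graph. One can therefore train them on a small subgraph and deploy them on the network from which it was taken. Transferability theory supports this practice with error bounds that, for $k$ randomly sampled nodes, decay like $k^{-1/2}$ or more slowly \cite{ruiz,keriven,levie}. Read as a design rule, these bounds call for at least $\delta^{-2}$ training nodes to reach accuracy $\delta$.

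Wang, Ma, Mateos and Ruiz \cite{wang} proposed to choose the nodes more carefully, and to do so when the edges are unreliable or unavailable. They introduced a measure of feature heterophily, and they select nodes by feature norm with the aim of retaining a large Laplacian trace. Their experiments show gains over uniform sampling, especially on homophilic data. Their theory concerns the trace and the degrees, however, and does not bound the transfer error. This leaves open the questions behind their proposal. Can a designed sampler improve the \emph{rate} of transfer? How much of the improvement is available from node data alone, and how much graph information is needed for the rest?

We answer these questions for GNNs with real-analytic activations, such as the sigmoid, tanh, softplus and GELU. The answer involves both the heterophily and the Laplacian trace per sampled node.\vspace{2pt}

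\noindent\textbf{Related work.} The bounds in \cite{ruiz,keriven,levie} concern GNN outputs and pass to Lipschitz losses. Faster rates are possible for weighted discretizations of Lipschitz graphons, but these are not subgraphs of a given graph. Transferability of the expected risk is studied in \cite{viegas}, and the effect of uniform node sampling on the objective in \cite{rns}. Among designed samplers, \cite{le} proves consistency of sampling sets for bandlimited signals. The method of \cite{jain} bounds the loss in graph classification by a tree mover's distance, \cite{ding} selects ego-graphs by spectral criteria, and \cite{vahidian} selects nodes to estimate the mean of a graph signal. To our knowledge, no earlier result beats the rate $k^{-1/2}$ for nonlinear GNNs run on induced subgraphs of an arbitrary dense graph, even with full access to the edges.

For the mean of a fixed function, such improvements are classical. They come from discrepancy theory \cite{beck}, calibration and balanced survey sampling \cite{calibration,cube,fastcube}, and thinning \cite{thinning,lowrank}. Our algorithm uses a calibration step followed by the cube method of \cite{cube,fastcube}. The covariance control we need from the rounding is in the spirit of \cite{bansal}. The new difficulty is that a GNN objective is not the mean of a fixed function: deleting a node changes the outputs at other nodes, through edges that the sampler has mostly not seen.\vspace{2pt}

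\noindent\textbf{Approach, contributions, and outline.} We start from a uniform sample and exchange about $\sqrt k$ of its nodes. This is enough to cancel the first-order error, and few enough to keep higher-order errors and query noise under control. The first-order error is the sampling error of an influence function. We show that the influence functions of all analytic GNNs have rapidly convergent expansions in one dictionary, whose elements can be estimated from few queries.

Section~\ref{sec:prelim} states the problem. Section~\ref{sec:coarse} proves the upper bound given in the abstract (Theorem~\ref{thm:main}) and derives a guarantee for trained networks. It assumes no random graph model and no stationarity. Section~\ref{sec:fine} shows that queries can be dispensed with when the adjacency matrix is close to a smooth kernel of the features (Theorem~\ref{thm:fine}). Section~\ref{sec:lower} proves the matching lower bound at sampling ratio $1/4$, and the obstruction for ReLU (Theorem~\ref{thm:lower}). Section~\ref{sec:discussion} discusses the role of the trace and the limits of our results. Throughout, the architecture and the feature dimension are fixed, and the constants depend on them.

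\section{Preliminary Background}
\label{sec:prelim}

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, adjacency matrix $\bA$ and combinatorial Laplacian $\bL_c$. Its degrees are at most a known integer $\Delta\le n$. Node $i$ has features $x_i\in[-1,1]^d$, forming the rows of $\bX$, and a label $y_i\in[-1,1]^{d'}$. A label coordinate may serve as a training mask. We write $G_S$ for the subgraph induced by $S\subseteq V$, and $d_S(i)$ for the number of neighbors of $i$ in $S$. For a budget of $k$ nodes, set
\[
\rho=\Delta/n,\qquad D=\rho k,\qquad a_{ij}=A_{ij}/\rho .
\]
Let $\pi_S$ be the uniform probability vector on $S$, and let $\pi=\pi_V$. For $\mu\in\R_+^n$, put $\langle z,v\rangle_\mu=\sum_i\mu_iz_iv_i$, with seminorm $\|\cdot\|_\mu$.

\subsection{Graph Convolutions and Graph Neural Networks}

To treat the graph and its subgraphs together, define
\[
(\bL_\mu z)_i=\sum_j\mu_ja_{ij}(z_i-z_j).
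\]
This operator is self-adjoint for $\langle\cdot,\cdot\rangle_\mu$. We have $\bL_\pi=\bL_c/\Delta$. If $|S|=k$, then $\bL_{\pi_S}$ acts on $S$ as $\bL_c(G_S)/D$. The choice $\Delta=n$ is allowed for every graph and gives the rescaled Laplacian of \cite{wang}, with $D=k$.

A GNN computes $\bX_0=\bX$ and
\[
\bX_l=\sigma_l\Big(\sum_{s=0}^{K-1}\bL_\mu^s\bX_{l-1}\mathbf H_{ls}+\one\mathbf b_l^\top\Big).
\]
Its last layer is the output $\Phi$. The weights and biases form a vector $\theta\in\Theta=[-B,B]^p$. For a loss $\ell$, the training objective is
\[
R(\mu;\theta)=\sum_i\mu_i\,\ell(\Phi_i,y_i).
\]
Thus $R_S=R(\pi_S;\cdot)$ is the objective obtained by running the GNN on $G_S$ alone. An \emph{architecture} specifies the depth, widths, $K$, $B$, activations and loss. It is \emph{analytic} if the $\sigma_l$ and $\ell$ are real-analytic on their whole Euclidean domains. Squared loss and softmax cross-entropy qualify.

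\subsection{Problem Statement}

Each node has an adjacency list of $\Delta$ slots. Every neighbor occupies one slot, and the other slots, in arbitrary positions, are blank. A \emph{query} reads one slot or one entry of $\bA$. A \emph{sampler} sees all features and labels, makes at most $Q$ adaptive queries, and returns a set $S$ of exactly $k$ nodes. The subgraph $G_S$ is then supplied for training. We measure the \emph{transfer error} by
\[
\err(S)=\min\Big\{1,\ \sup_{\theta\in\Theta}|R_S(\theta)-R_V(\theta)|\Big\}.
\]
Define $\err_1(S)\ge\err(S)$ in the same way, adding $\|\nabla R_S(\theta)-\nabla R_V(\theta)\|_2$ inside the supremum. We seek the smallest error that a sampler can guarantee.

\section{Coarse Alignment via Balanced Sampling}
\label{sec:coarse}

We use the heterophily measure of \cite{wang}, computed with the rescaled Laplacian and with features in $[-1,1]^d$.

\begin{definition}[Feature heterophily]
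\[
h_G=\frac1n\tr(\bL_\pi\bX\bX^\top)=\frac1{2n\Delta}\sum_{i,j}A_{ij}\|x_i-x_j\|_2^2\le 2d.
\]
\end{definition}

\begin{theorem}[Transfer with limited graph information]
\label{thm:main}
Fix $d,d'\ge1$ and $\epsilon\in(0,1)$. For every analytic architecture there is a constant $C$, depending only on the architecture and $\epsilon$, with the following property. Suppose that $2\le k\le n/2$, and that $D\ge\log n$ or $\Delta=n$. Then, for every graph, all node data and every $Q\ge0$, Algorithm~\ref{alg:main} makes at most $Q$ queries and satisfies
\begin{equation}\label{eq:main}
\E\,\err_1(S)\le Ck^\epsilon\left(\frac1k+\frac{\sqrt{h_G}}{D}+\sqrt{\frac{h_G}{k+Q}}\right).
\end{equation}
The algorithm is given neither the architecture nor $h_G$.
\end{theorem}

For $\Delta=n$ and $Q=k^2$, the error is $\mathcal O(k^{-1+\epsilon})$ on every graph. For $\Delta=n$ and $Q=0$, it is $\mathcal O(k^\epsilon(1/k+\sqrt{h_G/k}))$. We assume the hypotheses of the theorem for the rest of this section. We also assume $Q\le k^2$, since reducing a larger $Q$ to $k^2$ at most doubles the right side of \eqref{eq:main}.

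\subsection{A Dictionary for Influence Functions}

We first describe a class of graph signals that contains both the forward and the backward pass of a GNN.

\begin{definition}[Expressions]
An \emph{expression} is built from the coordinates of $x$, $y$ and $\theta$ by finitely many operations of two kinds:

(a) applying a real-analytic map $F:\R^q\to\R$ at each node;

(b) forming $\M(z,v)_i=\sum_j\mu_ja_{ij}v_j(z_i-z_j)$.

\noindent It is \emph{label-free} if no coordinate of $y$ occurs in it. It is \emph{forward} if every use of (b) has $v=1$ and $z$ label-free. It is \emph{tame} if it is built by (a) alone from coordinates and from expressions $\M(z,v)$ with $z$ label-free and $v$ arbitrary.
\end{definition}

Since $\M(z,1)=\bL_\mu z$, the signal $\ell(\Phi,y)$ and all its derivatives in $\theta$ are forward expressions. Forward expressions are tame. Write $\partial_j=\partial/\partial\mu_j$.

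\begin{lemma}[Influence functions]\label{lem:influence}
If $z$ is forward and $R(\mu)=\sum_i\mu_iz_i$, then $\phi_j=\partial_jR$ is a tame expression.
\end{lemma}

\begin{proof}
We have $\phi_j=z_j+\langle1,\partial_jz\rangle_\mu$. We show by induction on $z$ that $j\mapsto\langle v,\partial_jz\rangle_\mu$ is tame for every expression $v$. It vanishes for coordinates. For $z=F(z^1,\dots,z^q)$, use the chain rule and absorb the partial derivatives of $F$ into $v$. For $z=\bL_\mu z'$, self-adjointness gives
\[
\langle v,\partial_jz\rangle_\mu=-\M(z',v)_j+\langle\bL_\mu v,\partial_jz'\rangle_\mu ,
\]
and $z'$ is label-free.
\end{proof}

Let $T_m$ be the Chebyshev polynomials, and put $w_0=d+d'+4$. We define formal \emph{generators} and \emph{monomials}, with weights $w$, by simultaneous induction.
\begin{itemize}
\item Each coordinate of $x$ or $y$ is a generator of weight $w_0$.
\item For distinct generators $u_1,\dots,u_q$ and integers $m_a\ge1$, the product $\psi=\prod_aT_{m_a}(u_a)$ is a monomial of weight $\prod_a(1+m_aw(u_a))$. The empty product is allowed.
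\item For monomials $\psi,\psi'$, the signal $u_{\psi,\psi'}=\frac12\M(\psi,\psi')$ is a generator of weight $w_0w(\psi)w(\psi')$.
\end{itemize}
We evaluate these only at $\mu=\pi$, where their values lie in $[-1,1]$. A generator is tame if it is a coordinate, or is $u_{\psi,\psi'}$ with $\psi$ label-free. A monomial is tame if its generators $u_1,\dots,u_q$ are tame.

The next lemma is related to sparse polynomial approximation in infinitely many variables \cite{cds}. Its proof uses the multivariate Wiener--L\'evy theorem \cite[Ch.~III]{gamelin}: if $b_1,\dots,b_q$ lie in a commutative unital complex Banach algebra and $F$ is holomorphic near their joint spectrum, then the algebra has an element with Gelfand transform $F(\hat b_1,\dots,\hat b_q)$.

\begin{lemma}[Universal dictionary]\label{lem:dictionary}
At most $2W^2$ monomials have weight at most $W$. For every tame expression $\phi$ and $s>0$, there are coefficients $c_\psi(\theta)$, independent of the graph and node data, such that at $\mu=\pi$
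\[
\phi=\sum_{\psi\text{ tame}}c_\psi(\theta)\psi,\qquad \sup_{\theta\in\Theta}\sum_\psi|c_\psi(\theta)|\,w(\psi)^s<\infty .
\]
\end{lemma}

\begin{proof}
Let $\Sigma_t$ be the sum of $w(\psi)^{-2}$ over monomials produced in $t$ rounds, starting from the empty product, so that $\Sigma_0=1$. If $\Sigma_t\le2$, then
\[
\Sigma_{t+1}\le\prod_u\big(1+2w(u)^{-2}\big)\le e^{2(d+d'+\Sigma_t^2)/w_0^2}\le2,
\]
where $u$ ranges over the generators then available. This proves the first claim.

Adjoin the coordinates of $\theta/B$ as further variables of weight one. On finitely supported integer vectors $m=(m_u)$, the weight $w(m)=\prod_u(1+|m_u|w(u))$ is submultiplicative. The Fourier series $\sum_mc_me^{\mathrm im\cdot t}$ with $\sum_m|c_m|w(m)^s<\infty$ therefore form a Banach algebra. The norms of the positive and negative powers of $e^{\mathrm it_u}$ grow polynomially. Hence every character sends $e^{\mathrm it_u}$ to the unit circle, and is evaluation at a point $t$.

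Let $\mathcal B$ consist of the elements that are real-valued and even in each $t_u$. Under $u=\cos t_u$, these are the real Chebyshev series with finite weighted norm. We claim that every expression is represented by an element of $\mathcal B$. This is clear for coordinates.

For operation (a), the joint spectrum of elements of $\mathcal B$ is a compact subset of $\R^q$, near which $F$ extends holomorphically. The Wiener--L\'evy theorem puts the composition in the algebra. It is real and even, and involves no new variables.

For operation (b), bilinearity gives
\[
\M\Big(\sum_\psi c_\psi\psi,\sum_{\psi'}c'_{\psi'}\psi'\Big)=2\sum_{\psi,\psi'}c_\psi c'_{\psi'}T_1(u_{\psi,\psi'}),
\]
where the coefficients are series in $\theta/B$. The norm of the result is at most $2(2w_0)^s$ times the product of the two norms. This proves the claim. The construction uses only label-free generators for label-free expressions, and hence only tame generators for tame expressions.
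\end{proof}

Let $\psi^\circ$ be the value of $\psi$ when all edges are deleted. It can be computed without queries. For tame monomials, the heterophily controls both its error and the noise in a query-based estimate.

\begin{lemma}[Local estimation]\label{lem:estimate}
For every monomial $\psi$ and node $i$, one can generate an unbiased estimate $\hat\psi(i)$ of $\psi(i)$ with at most $w(\psi)^4$ queries. If $\psi$ is tame, then
\[
\frac1n\sum_i\Var\,\hat\psi(i)\le w(\psi)^4h_G,\quad \|\psi-\psi^\circ\|_\pi^2\le w(\psi)^4h_G .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:estimate}.
\end{proof}

\subsection{Sampling Algorithm}

Set $W=k^{\epsilon/9}$. Collect the $r\le2W^2$ tame monomials of weight at most $W$ in a vector $\bpsi(i)\in[-1,1]^r$, with mean $\mm$ over $V$. Put
\[
\tau=2r\log(3k),\quad\Lambda=8\sqrt\tau,\quad N=\Big\lfloor\frac{Q}{3krW^4}\Big\rfloor .
\]
Algorithm~\ref{alg:main} draws a pool $P$ of $2k$ nodes, starts from half of it, $S_0$, and searches the set
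\[
\Omega=\Big\{\omega\in[0,1]^P:\sum_j\omega_j=k,\ \|\omega-\one_{S_0}\|_2\le\Lambda\Big\}.
\]
It generates $3kN$ vector estimates, so it makes at most $Q$ queries.

\begin{algorithm}[t]
\caption{Balanced Node Sampling with $Q$ Queries}
\label{alg:main}
\begin{algorithmic}[1]
\State Draw $j_1,\dots,j_{2k}$ uniformly without replacement
\State $P\gets\{j_1,\dots,j_{2k}\}$, \ $S_0\gets\{j_1,\dots,j_k\}$
\State $\bg_j\gets\bpsi^\circ(j)$ for $j\in P$, \ $\hat\mm\gets\frac1n\sum_i\bpsi^\circ(i)$
\If{$N\ge1$}
\State $\bg_j\gets$ mean of $N$ independent copies of $\hat\bpsi(j)$
\State Add to $\hat\mm$ the mean of $kN$ independent copies of $\hat\bpsi(I)-\bpsi^\circ(I)$, with $I$ uniform on $V$
\EndIf
\State $\omega\gets$ a minimizer of $\|\sum_j\omega_j\bg_j-k\hat\mm\|_\infty$ over $\Omega$
\State Round $\omega$ to $\one_S$ by the cube method and \Return $S$
\end{algorithmic}
\end{algorithm}

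The rounding proceeds as follows \cite{cube,fastcube}. While at least $r+2$ coordinates are fractional, choose a nonzero $v$ supported on $r+2$ of them, with $\sum_jv_j=0$ and $\sum_jv_j\bg_j=0$. Move along $v$ or $-v$ until a new coordinate reaches $0$ or $1$, choosing the sign so that the step has mean zero. When fewer than $r+2$ fractional coordinates remain, continue in the same way with $v$ the difference of two of their basis vectors. The sum stays equal to $k$, so a single fractional coordinate never remains.

Let $\chi=|\one_S-\one_{S_0}|$ and $\alpha=|\omega-\one_{S_0}|$, entrywise. Let $\E'$ denote expectation over the rounding alone.

\begin{lemma}[Rounding]\label{lem:round}
We have $|S|=k$, $\E'\chi=\alpha$, $\|\E'\chi\chi^\top\|_F\le2\Lambda^3$, and
\[
\Big\|\sum_{j\in S}\bg_j-\sum_j\omega_j\bg_j\Big\|_\infty\le(r+1)\max_j\|\bg_j\|_\infty .
\]
\end{lemma}

\begin{proof}
The rounding is a martingale, which gives $\E'\chi=\alpha$. Only the last phase changes $\sum_j\omega_j\bg_j$, and it moves at most $r+1$ coordinates. Each step $v$ satisfies $vv^\top\preceq(r+2)\,\mathrm{diag}(v_j^2)$ by Cauchy--Schwarz. Summing over steps gives $\mathrm{Cov}(\one_S)\preceq(r+2)\,\mathrm{diag}(\omega_j(1-\omega_j))$. The vector $\chi$ is obtained from $\one_S$ by a translation and sign changes, so $\mathrm{Cov}(\chi)\preceq(r+2)\,\mathrm{diag}(\alpha)$. Therefore
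$\|\E'\chi\chi^\top\|_F\le\Lambda^2+(r+2)\Lambda\le2\Lambda^3$.
\end{proof}

\subsection{Balance and Transferability}

Two facts make $\Omega$ the right set to search. It contains a well-balanced point, with no assumption on the covariance of the dictionary. Moreover, the objective is nearly linear between $\pi$ and the rounded solution.

\begin{lemma}[A small correction suffices]\label{lem:feasible}
Let $\mathbf f:V\to[-1,1]^r$ be fixed, with mean $\bar{\mathbf f}$. Then
\[
\E\min_{\omega\in\Omega}\Big\|\sum_j\omega_j\mathbf f(j)-k\bar{\mathbf f}\Big\|_\infty\le66\tau+4 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:feasible}.
\end{proof}

\begin{lemma}[Linearization]\label{lem:linear}
The event $\mathcal G=\{\max_id_P(i)\le15D\}$ has probability at least $1-n^{-14}$. Let $z$ be forward, $R(\mu)=\sum_i\mu_iz_i$ and $\phi_j=\partial_jR(\pi)$. Uniformly in $\theta\in\Theta$,
\[
\E\Big[\one_{\mathcal G}\big|R(\pi_S)-R(\pi)-\phi^\top(\pi_S-\pi)\big|\Big]\le C\Lambda^3\frac{\sqrt{h_G}}D,
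\]
where $C$ depends only on $z$, $\Theta$ and $d$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that $S$ balances the true dictionary. Put
\begin{gather*}
\xi_j=\bg_j-\bpsi(j),\qquad\Xi^2=\sum_{j\in P}\|\xi_j\|_2^2,\\
\mathbf e=\sum_{j\in S_0}\xi_j-k(\hat\mm-\mm),\qquad v=\frac{2rW^4h_G}{\max\{N,1\}} .
\end{gather*}
Lemma~\ref{lem:estimate} gives $\E\,\Xi^2\le kv$ and $\E\|\mathbf e\|_2\le2\sqrt{kv}$. For $N\ge1$, this uses that the estimates are independent and unbiased given the pool. For $N=0$, it uses that $\mathbf e$ is a centered sum of $k$ vectors drawn without replacement.

For every $\omega'\in[0,1]^P$, the vectors $\sum_j\omega'_j\bg_j-k\hat\mm$ and $\sum_j\omega'_j\bpsi(j)-k\mm$ differ by
\[
\mathbf e+\sum_j(\omega'-\one_{S_0})_j\,\xi_j .
\]
For $\omega'\in\Omega$, this has norm at most $\|\mathbf e\|_2+\Lambda\Xi$. For $\omega'=\one_S$, its norm obeys the same bound after taking $\E'$. Lemmas~\ref{lem:round} and~\ref{lem:feasible} and the minimality of $\omega$ now yield
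\begin{multline*}
\E\Big\|\sum_{j\in S}\bpsi(j)-k\mm\Big\|_\infty\le66\tau+4\\
+2\E\big(\|\mathbf e\|_2+\Lambda\Xi\big)+(r+1)(1+\E\,\Xi).
\end{multline*}
Since $\max\{N,1\}\ge(k+Q)/(12krW^4)$, we obtain
\begin{equation}\label{eq:balance}
\E\Big\|\frac1k\sum_{j\in S}\bpsi(j)-\mm\Big\|_\infty\le C\Lambda^2\Big(\frac1k+W^6\sqrt{\frac{h_G}{k+Q}}\Big).
\end{equation}

Fix a forward expression and $\theta\in\Theta$. Expand its influence function by Lemmas~\ref{lem:influence} and~\ref{lem:dictionary}, with $s=9/\epsilon$. Monomials of weight above $W$ contribute at most $CW^{-s}=C/k$ to $\phi^\top(\pi_S-\pi)$. The others are controlled by \eqref{eq:balance}. As $\Lambda^2\le CW^2\log k$, Lemma~\ref{lem:linear} shows that $\E[\one_{\mathcal G}|R(\pi_S)-R(\pi)|]$ is bounded by the right side of \eqref{eq:main}, uniformly in $\theta$.

Finally, the fundamental theorem of calculus in each coordinate gives, for smooth $F$,
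\[
\sup_\Theta|F|\le C\sum_{\beta\in\{0,1\}^p}\int_\Theta|\partial_\theta^\beta F|\,d\theta .
\]
Apply this to $R_S-R_V$ and its first derivatives. Each integrand comes from one of finitely many forward expressions. Multiply by $\one_{\mathcal G}$ and take expectations. The complement of $\mathcal G$ adds at most $n^{-14}$, because $\err_1\le1$.
\end{proof}

The theorem applies directly to the protocol of training on the subgraph and predicting on the full graph.

\begin{corollary}[Trained networks]
Fix an analytic architecture. Every minimizer $\hat\theta$ of $R_S$ on $\Theta$ satisfies $R_V(\hat\theta)-\min_\Theta R_V\le C\err(S)$. Moreover, run $t$ steps of projected gradient descent with step size $\gamma$ on $R_S$ and on $R_V$, from a common initial point. On the full graph, the two resulting networks have outputs within $Ce^{C\gamma t}\err_1(S)$ of each other at every node.
\end{corollary}

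\begin{proof}
On the full graph, the outputs, $R_V$ and their first two derivatives in $\theta$ are bounded by a constant. So each claim is trivial when the relevant error equals one. Otherwise, the excess objective is at most $2\err(S)$. Since projection is nonexpansive, the distance between the iterates satisfies $\delta_{s+1}\le(1+C\gamma)\delta_s+\gamma\err_1(S)$. Iterate, and use the Lipschitz bound on the outputs.
\end{proof}

\subsection{Computational Complexity}

Algorithm~\ref{alg:main} evaluates $r$ functions in one pass over the node data. Its other steps take time polynomial in $k$. The convex program has $2k$ variables, and the proof is unchanged if it is solved to additive accuracy one. The rounding takes at most $2k$ steps, each solving a linear system of size at most $r+2$. No eigendecomposition of the graph is required.

\section{Fine Alignment via Smooth Kernels}
\label{sec:fine}

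Features can predict the connectivity even when neighbors have very different features. For a $C^\infty$ function $\mathcal K$ on $\R^d\times\R^d$, let $\tilde A_{ij}=\mathcal K(x_i,x_j)/n$ and
\[
\beta_G=\|\bA/\Delta-\tilde\bA\|_{\mathrm{op}} .
\]
The same algorithm benefits from a small $\beta_G$, without knowing $\mathcal K$.

\begin{theorem}[Fine alignment]\label{thm:fine}
Under the assumptions of Theorem~\ref{thm:main}, Algorithm~\ref{alg:main} with $Q=0$ satisfies
\[
\E\,\err_1(S)\le Ck^\epsilon\Big(\frac1D+\frac{\beta_G}{\sqrt k}\Big),
\]
where $C$ may also depend on $\mathcal K$.
\end{theorem}

\begin{proof}
Only the bound on $\phi^\top(\pi_S-\pi)$ changes. At $\mu=\pi$, with entrywise products,
\[
\M(z,v)=z\cdot(\bA v/\Delta)-\bA(z\cdot v)/\Delta .
\]
Let $\tilde z$ be the value of an expression $z$ when $\bA/\Delta$ is replaced by $\tilde\bA$. Both matrices have bounded absolute row and column sums. By induction, $z$ and $\tilde z$ are bounded and $\|z-\tilde z\|_\pi\le C\beta_G$. The same induction shows that $\tilde z_i=f(x_i,y_i)$, where the derivatives of $f$ of each order are bounded on the cube, uniformly in the data and in $\theta$.

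The Chebyshev coefficients of such an $f$ decay faster than any power. Hence $\tilde\phi$ has an expansion with $\sum|c_\psi|w(\psi)^{9/\epsilon}\le C$, in monomials of the coordinates alone. These satisfy $\psi=\psi^\circ$. As $Q=0$, Lemmas~\ref{lem:round} and~\ref{lem:feasible} apply directly to $\bpsi^\circ$ and give $\E|\tilde\phi^\top(\pi_S-\pi)|\le C\Lambda^2/k$.

For the fixed vector $\xi=\phi-\tilde\phi$, split $\pi_S-\pi$ at $\pi_{S_0}$ and use $\E'\chi=\alpha$. This gives
\[
\E|\xi^\top(\pi_S-\pi)|\le(1+\sqrt2\Lambda)\|\xi\|_\pi/\sqrt k .
\]
Conclude as in Theorem~\ref{thm:main}, using $D\le k$ and $h_G\le2d$.
\end{proof}

\begin{example}[Observed latent positions]
Let $\mathcal K$ be symmetric with values in $[0,1/2]$. Draw edges independently with probabilities $\rho\mathcal K(x_i,x_j)$, and let $\Delta$ be at least a large multiple of $\log n$. With high probability, the degrees are at most $\Delta$ and $\|\bA-\E\bA\|_{\mathrm{op}}\le C\sqrt\Delta$ \cite[Thm.~5.2]{lei}. On this event $\beta_G/\sqrt k\le C/\sqrt{\Delta k}\le C/D$, so the error is $\mathcal O(k^\epsilon/D)$ with no queries. This covers stochastic block models whose features identify the blocks.
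\end{example}

\section{Lower Bounds on Bipartite Graphs}
\label{sec:lower}

We now show that none of the three terms in \eqref{eq:main} can be improved. Take $d=d'=B=1$ and the squared loss. The \emph{filter architecture} is the analytic architecture
\[
\Phi=\theta_0+\theta_1x+\theta_2\bL_\mu x+\theta_3\bL_\mu^2x .
\]
The \emph{ReLU architecture} has $K=2$, one hidden layer of two ReLU units, and a linear output layer.

\begin{theorem}[Optimality]\label{thm:lower}
There are absolute constants $c,C_0>0$ such that the following holds whenever $n=4k$, $C_0\log n\le\Delta\le n$ and $h\in[0,1]$.

(i) For the filter architecture, every sampler with $Q$ queries has an instance with $h_G\le h$ on which
\[
\E\,\err(S)\ge c\Big(\frac1k+\frac{\sqrt h}D+\sqrt{\frac h{k+Q}}\Big).
\]

(ii) For the ReLU architecture, there is an instance with $h_G\le h$ on which every set of $k$ nodes has $\err(S)\ge c\sqrt{h/D}$.
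\end{theorem}

Split $V$ into sets $U,U'$ of size $2k$, and put $b=\lfloor\Delta/32\rfloor$. Note that $D=\Delta/4$ and $b\le k/8$. We need a regular graph all of whose $k$-node subgraphs have degrees far from their proportional value.

\begin{lemma}[Unavoidable degree fluctuations]\label{lem:irregular}
If $C_0$ is large, there is a $b$-regular bipartite graph between $U$ and $U'$ in which every set $S$ of $k$ nodes satisfies $\sum_{i\in S}|d_S(i)-b/4|\ge ck\sqrt b$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:irregular}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the filter architecture, $R(\mu;-\theta)-R(\mu;\theta)=4\langle y,\Phi\rangle_\mu$. So, for every $\theta\in\Theta$,
\begin{equation}\label{eq:test}
\err(S)\ge\min\big\{1,\,|\langle y,\Phi\rangle_{\pi_S}-\langle y,\Phi\rangle_\pi|\big\},
\end{equation}
where each $\Phi$ is computed with the corresponding measure. For (i), it suffices to force each of the three terms separately.

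\emph{The term $1/k$.} Take no edges, and let $y$ be the indicator of two nodes. For $\Phi=1$, the two inner products are a multiple of $1/k$ and the number $1/(2k)$.

In the remaining instances, $y=1$ on $U$, $y=-1$ on $U'$, and $x=\sqrt h\,y/2$. Thus $h_G\le h$.

\emph{The term $\sqrt h/D$.} Take the graph of Lemma~\ref{lem:irregular} and $\lambda=2b/\Delta$. Then $(\bL_\pi-\lambda)y=0$, while for $i\in S$,
\begin{equation}\label{eq:residual}
\big((\bL_{\pi_S}-\lambda)y\big)_i=\frac{2y_i}D\Big(d_S(i)-\frac b4\Big).
\end{equation}
For $\Phi=(\bL_\mu-\lambda)^2x$ we have $\langle y,\Phi\rangle_\mu=\frac{\sqrt h}2\|(\bL_\mu-\lambda)y\|_\mu^2$. This vanishes at $\pi$. By Cauchy--Schwarz it is at least $c\sqrt h\,b/D^2\ge c'\sqrt h/D$ at $\pi_S$.

\emph{Part (ii).} On the same graph, the ReLU architecture can compute $\Phi=\pm1+|(\bL_\mu-\lambda)x|$ and $\Phi=\pm1$. A signed sum of the four objectives equals $4\langle1,|(\bL_\mu-\lambda)x|\rangle_\mu$. This vanishes at $\pi$, and by \eqref{eq:residual} it is at least $c\sqrt{h/D}$ at $\pi_S$.

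\emph{The query term.} We may assume $Q\le kb/16$, since otherwise $(k+Q)^{-1/2}\le C/D$. Put $t=\lfloor4Q/k\rfloor+1\le b/2$ and $\delta=1/(4\sqrt t)$. Fix a $b$-regular bipartite host graph and the slots of its edges. Give each $i\in U$ an independent uniform sign $\varsigma_i$. Keep each host edge at $i$ independently with probability $1/2+\delta\varsigma_i$, leaving its slots blank otherwise. It suffices to bound the average error of a deterministic sampler.

Each query reveals the state of at most one host edge. We may generate the states at $i\in U$ from a tape of $b$ Bernoulli variables, read in the order in which new edges at $i$ are queried. Unqueried edges receive the remaining entries in a fixed order. Condition on the answers to the queries and on the first $t$ entries of every tape. This fixes $S$ and a prefix of each tape, so the signs and tapes of different nodes remain independent.

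At most $k/4$ tapes have been read beyond position $t$. Call a tape \emph{typical} if its first $t$ entries sum to within $3\sqrt t$ of $t/2$. By Chebyshev's inequality, a tape is atypical with probability at most $1/30$. So, with probability at least $1/2$, at most $k/4$ tapes are atypical. In that case there is a set $I\subseteq U\setminus S$ of at least $k/2$ nodes with typical tapes that have not been read beyond position $t$. For $i\in I$, the posterior log-odds of $\varsigma_i$ have absolute value at most $6\sqrt t\log\frac{1+2\delta}{1-2\delta}\le8$.

Now use $\Phi=\bL_\mu x$. The two inner products in \eqref{eq:test} are
\begin{equation}\label{eq:trace}
\sqrt h\,\frac{\tr\,\bL_c(G_S)}{kD}\qquad\text{and}\qquad\sqrt h\,\frac{\tr\,\bL_c}{n\Delta},
\end{equation}
and both lie in $[0,1]$. Condition also on all tapes outside $I$. The first quantity is then fixed. Given the signs in $I$, the second has mean equal to a constant plus
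\[
\frac{2\sqrt h\,(b-t)\delta}{n\Delta}\sum_{i\in I}\varsigma_i .
\]
These signs are independent, with probabilities bounded away from zero and one. Symmetrization and Khintchine's inequality give $\E|\sum_{i\in I}\varsigma_i-a|\ge c\sqrt k$ for every real $a$. By Jensen's inequality, the expected error is at least $c\sqrt{h/(kt)}$. Since $kt\le4(k+Q)$, the proof is complete.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{The Value of Homophily and of Graph Queries}

Uniform sampling has error of order $k^{-1/2}$ already on an edgeless graph with two equal classes, because the class proportions fluctuate. For $\Delta=n$, Theorems~\ref{thm:main} and~\ref{thm:lower} show that node data alone improve this worst-case rate by the factor $\sqrt{h_G}$, down to a floor of $1/k$, up to $k^\epsilon$. A number of queries of order $k$ does not improve the rate further. The floor is reached at about $h_Gk^2$ queries. Heterophily therefore measures how much graph information an optimal sampler needs in the worst case.

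\subsection{The Role of the Laplacian Trace}

In a $\Delta$-regular graph, a uniform sample has expected trace per node $\Delta(k-1)/(n-1)$, which is essentially $D$. This is the adjusted trace examined in \cite{wang}, and $\sqrt h/D$ is an error that no amount of graph information removes in the worst case. For a fixed normalization, however, a larger trace is not always better. By \eqref{eq:trace}, any departure from the proportional share of the trace, upward or downward, can appear directly as transfer error.

\subsection{Scope of the Results}

Our results identify exponents. The constants from the Wiener--L\'evy theorem are not explicit, and we make no claim about the sample size at which Algorithm~\ref{alg:main} overtakes uniform sampling in practice. The upper bound improves on $k^{-1/2}$ only when $\sqrt{h_G}/D$ is smaller than that rate. The lower bounds are worst-case statements at sampling ratio $1/4$, for the ordinary objective on an unweighted induced subgraph. They leave room for reweighted or bias-corrected objectives. Finally, the fast rate concerns the objective and the trained network. Outputs computed \emph{on the subgraph} can have error of order $\sqrt{h/D}$ for every choice of nodes, as \eqref{eq:residual} shows.

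\section{Conclusions}

For fixed analytic Laplacian GNNs and at least logarithmic sampled degree, we determined the worst-case transfer error of subgraph sampling up to $k^\epsilon$, in terms of the node budget, the sampled degree, the query budget and the feature heterophily. One sampler attains this rate for all such architectures. On dense graphs, and with enough queries, it lowers the training size needed for accuracy $\delta$ from order $\delta^{-2}$ to $\delta^{-1-o(1)}$. For ReLU networks no sampler can guarantee such a reduction. Whether the factor $k^\epsilon$ can be removed, and whether the constants can be made polynomial in the size of the network, remain open.

\begin{thebibliography}{99}
\bibitem{ruiz} L. Ruiz, L. F. O. Chamon, and A. Ribeiro, ``Transferability properties of graph neural networks,'' \emph{IEEE Trans. Signal Process.}, vol. 71, 2023.
\bibitem{keriven} N. Keriven, A. Bietti, and S. Vaiter, ``Convergence and stability of graph convolutional networks on large random graphs,'' in \emph{NeurIPS}, 2020.
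\bibitem{levie} R. Levie, ``A graphon-signal analysis of graph neural networks,'' in \emph{NeurIPS}, 2023.
\bibitem{wang} H. Wang, R. Ma, G. Mateos, and L. Ruiz, ``Sampling transferable graph neural networks with limited graph information,'' arXiv:2410.16593.
\bibitem{viegas} N. Keriven and Y. Viegas, ``A theory of inductive node-level generalization from a single large graph,'' arXiv:2611.30937, 2026.
\bibitem{rns} C. Wang, A. Vialle, R. Vaysse, and T. Bonald, ``Implicit regularization of mini-batch training in graph neural networks,'' arXiv:2605.22480, 2026.
\bibitem{le} T. Le, L. Ruiz, and S. Jegelka, ``A Poincar\'e inequality and consistency results for signal sampling on large graphs,'' in \emph{ICLR}, 2024.
\bibitem{jain} M. S. Jain, S. Jegelka, I. Karmarkar, L. Ruiz, and E. Vitercik, ``Subsampling graphs with GNN performance guarantees,'' arXiv:2502.16703, 2025.
\bibitem{ding} M. Ding, Y. He, J. Li, and F. Huang, ``Spectral greedy coresets for graph neural networks,'' arXiv:2405.17404, 2024.
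\bibitem{vahidian} S. Vahidian, B. Mirzasoleiman, and A. Cloninger, ``Coresets for estimating means and mean square error with limited greedy samples,'' arXiv:1906.01021, 2019.
\bibitem{beck} J. Beck and T. Fiala, ``\,`Integer-making' theorems,'' \emph{Discrete Appl. Math.}, vol. 3, 1981.
\bibitem{calibration} J.-C. Deville and C.-E. S\"arndal, ``Calibration estimators in survey sampling,'' \emph{J. Amer. Statist. Assoc.}, vol. 87, 1992.
\bibitem{cube} J.-C. Deville and Y. Till\'e, ``Efficient balanced sampling: The cube method,'' \emph{Biometrika}, vol. 91, 2004.
\bibitem{fastcube} G. Chauvet and Y. Till\'e, ``A fast algorithm for balanced sampling,'' \emph{Comput. Statist.}, vol. 21, 2006.
\bibitem{thinning} R. Dwivedi and L. Mackey, ``Kernel thinning,'' \emph{J. Mach. Learn. Res.}, vol. 25, 2024.
\bibitem{lowrank} A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, and L. Mackey, ``Low-rank thinning,'' arXiv:2502.12063, 2025.
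\bibitem{bansal} N. Bansal, ``On a generalization of iterated and randomized rounding,'' in \emph{STOC}, 2019.
\bibitem{cds} A. Cohen, R. DeVore, and C. Schwab, ``Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's,'' \emph{Anal. Appl.}, vol. 9, 2011.
\bibitem{gamelin} T. W. Gamelin, \emph{Uniform Algebras}. Prentice-Hall, 1969.
\bibitem{lei} J. Lei and A. Rinaldo, ``Consistency of spectral clustering in stochastic block models,'' \emph{Ann. Statist.}, vol. 43, 2015.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:estimate}}
\label{app:estimate}

We use Markov's inequality for polynomials, which gives $|T_m^{(s)}|\le m^{2s}$ on $[-1,1]$.

\emph{Energy bounds.} Let $\|z\|_E^2=\frac1{n\Delta}\sum_{i,j}A_{ij}(z_i-z_j)^2$. Then $\|z\|_E\le2\|z\|_\pi$ and $\|u_{\psi,\psi'}\|_\pi\le\frac12\|\psi\|_E$. Each feature coordinate has $\|\cdot\|_E\le\sqrt{2h_G}$. For $\psi=\prod_aT_{m_a}(u_a)$ we have
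\[
\|\psi\|_E\le\sum_am_a^2\|u_a\|_E,\qquad\sum_am_a^2w(u_a)^2\le w(\psi)^2 .
\]
By induction, every label-free generator or monomial of weight $w$ has $\|\cdot\|_E\le w^2\sqrt{h_G}$. If $\psi$ is tame, then $\|\psi-\psi^\circ\|_\pi$ is at most the sum of $m_a^2\|u_a\|_\pi$ over its noncoordinate generators. This sum is at most $w(\psi)^2\sqrt{h_G}$.

\emph{The estimators.} We construct them recursively, maintaining $\E\hat u(i)^2\le4$ and $\E\hat\psi(i)^2\le2$. Coordinates are known exactly. For $u=u_{\psi,\psi'}$, query a uniform slot of $i$. Return zero if it is blank. If it contains $j$, return
\[
\hat u(i)=\tfrac12\hat\psi'(j)\big(\hat\psi(i)-\hat\psi(j)\big),
\]
using three independent calls. This is unbiased and has second moment at most four.

Consider a monomial with $q\ge1$ factors, one of which is $T_m(u)$. Take $M=16qm^4$ independent estimates $\hat u_1,\dots,\hat u_M$ of $u=u(i)$, each of variance $v\le4$. Evaluate at these estimates the unique symmetric multi-affine polynomial that equals $T_m$ on the diagonal. This is the usual U-statistic. In terms of the elementary symmetric polynomials $e_s$, it equals
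\[
\sum_{s=0}^m\frac{T_m^{(s)}(u)}{s!}\binom Ms^{-1}e_s(\hat u_1-u,\dots,\hat u_M-u).
\]
The terms are orthogonal, and the mean is $T_m(u)$. Since $s!^2\binom Ms\ge M^s$, the variance is at most $\sum_{s\ge1}(m^4v/M)^s\le v/(12q)$. Let $\hat\psi(i)$ be the product of independent estimates of the $q$ factors. As their means lie in $[-1,1]$,
\begin{equation}\label{eq:var}
\Var\,\hat\psi(i)\le\prod_a\Big(1+\frac{v_a}{12q}\Big)-1\le\frac1{6q}\sum_av_a,
\end{equation}
where $v_a=\Var\,\hat u_a(i)$. In particular, $\E\hat\psi(i)^2\le2$.

\emph{Cost and variance.} By induction, estimating $u=u_{\psi,\psi'}$ takes at most $1+2w(\psi)^4+w(\psi')^4\le4w(u)^4/w_0^4$ queries. For a monomial, $m_aw(u_a)\le2^{1-q}w(\psi)$. Its cost is therefore at most $64q^216^{1-q}w(\psi)^4/w_0^4\le w(\psi)^4$.

Let $\mathcal V$ denote the variance averaged over nodes. If $\psi$ is label-free, induction gives
\[
\mathcal V(u_{\psi,\psi'})\le\tfrac12\|\psi\|_E^2+\mathcal V(\psi)\le w(u_{\psi,\psi'})^4h_G .
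\]
For a tame monomial, \eqref{eq:var} gives $\mathcal V(\psi)\le\max_a\mathcal V(u_a)\le w(\psi)^4h_G$. Label-free monomials are tame, so the induction closes. \qed

\section{Proof of Lemma~\ref{lem:feasible}}
\label{app:feasible}

The expectation of a convex function of a sample sum is no larger without replacement than with replacement \cite[Thm.~4]{hoeffding}. The Chernoff, Hoeffding and Bernstein bounds thus apply to each of $S_0$ and $S_1=P\setminus S_0$.

Fix $\mathbf c\in\R^r$ with $\|\mathbf c\|_1\le1$, and let $f=\mathbf c^\top(\mathbf f-\bar{\mathbf f})$. This function has mean zero and its range has length at most two. Put $s^2=k\|f\|_\pi^2\le k$. We claim that, with probability at least $1-3e^{-\tau}$, some $\omega\in\Omega$ satisfies $\sum_j\omega_jf_j\le66\tau$.

By Bernstein's inequality, $\sum_{j\in S_0}f_j\le\sqrt{2\tau}\,s+2\tau$ except with probability $e^{-\tau}$. If $s\le32\sqrt{2\tau}$, take $\omega=\one_{S_0}$.

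Otherwise, let $M$ be a median of $f$ under $\pi$. One of $(f-M)_+$ and $(M-f)_+$ has squared norm at least $s^2/(2k)$. Suppose first that $g=(f-M)_+$ does. Since $0\le g^2\le4$, we have $\sum_{j\in S_0}g_j^2\ge s^2/4$ except with probability $e^{-s^2/64}\le e^{-\tau}$. Also, at least $k/4$ nodes of $S_1$ have $f\le M$, except with probability $e^{-k/8}\le e^{-\tau}$.

Let $I$ contain the $\lceil k/4\rceil$ nodes of $S_0$ with largest $g$, so that $\|g_I\|_2\ge s/4$. Match them with distinct nodes of $S_1$ at which $f\le M$. From each $j\in I$, move mass
\[
4\sqrt{2\tau}\,g_j/\|g_I\|_2\le32\sqrt{2\tau}/s\le1
\]
to its partner. The resulting $\omega$ is at distance $8\sqrt\tau=\Lambda$ from $\one_{S_0}$. The sum $\sum_j\omega_jf_j$ has decreased by at least $4\sqrt{2\tau}\|g_I\|_2\ge\sqrt{2\tau}\,s$. In the other case, put $g=(M-f)_+$, choose $I$ inside $S_1$, and move the same masses into $I$ from nodes of $S_0$ at which $f\ge M$. This proves the claim.

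The unit $\ell_1$ ball has a $1/k$-net of size at most $(3k)^r$. With probability at least $1-3(3k)^{-r}\ge1-1/k$, the claim holds throughout the net, and then
\[
\max_{\|\mathbf c\|_1\le1}\ \min_{\omega\in\Omega}\ \mathbf c^\top\sum_j\omega_j\big(\mathbf f(j)-\bar{\mathbf f}\big)\le66\tau+2 .
\]
By the minimax theorem, the left side is the minimum in the lemma. That minimum never exceeds $2k$, so the exceptional event adds at most two to its mean. \qed

\section{Proof of Lemma~\ref{lem:linear}}
\label{app:linear}

\emph{Step 1: degrees and truncation.} Put
\[
\bar\mu=\pi+\one_P/k,\qquad\kappa=1+\max_i\sum_j\bar\mu_ja_{ij},
\]
so that $\kappa\le2+\max_id_P(i)/D$. Each $d_P(i)$ has mean at most $2D$. If $D\ge\log n$ and $u\ge15$, the Chernoff bound gives
\[
\mathbb P\big(\max_id_P(i)>uD\big)\le n(2e/u)^{uD}\le n^{1-u}.
\]
If $\Delta=n$, this probability is zero. This proves the bound on $\mathbb P(\mathcal G)$, and shows that each moment of $\kappa$ is bounded by a constant. The moments remain bounded when one or two given nodes are required to lie in $P$, because this can be arranged by exchanging at most two nodes. Hence, for $i\ne j$,
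\begin{equation}\label{eq:pair}
\E[\kappa^m\bar\mu_i\bar\mu_j]\le C_m/n^2 .
\end{equation}

When $\mu\ge0$, $\max_i\sum_j\mu_ja_{ij}\le16$ and $\theta\in\Theta$, all subexpressions of $z$ are bounded by a constant. Multiply each analytic map in $z$ by a smooth compactly supported cutoff that equals one near this range. This changes neither $R(\pi)$ nor $\phi$, and it does not change $R(\pi_S)$ on $\mathcal G$. We may therefore assume that all the maps have bounded derivatives of every order, and prove the bound without the factor $\one_{\mathcal G}$.

\emph{Step 2: local heterophily.} Let $\delta_{ij}=A_{ij}\|x_i-x_j\|_2$, and define
\[
\eta_0(i)=\sum_j\bar\mu_j\frac{\delta_{ij}}\rho,\quad\eta_{s+1}(i)=\eta_s(i)+\sum_j\bar\mu_ja_{ij}\eta_s(j).
\]
For a tuple $J$ of boundedly many nodes, with repetitions allowed, put
\[
\Gamma(J)=C\kappa^s\Big(\sum_{j\in J}\eta_s(j)+\sum_{j,j'\in J}\delta_{jj'}\Big).
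\]
Here $C$ and $s$ depend only on $z$, $\Theta$ and $d$, and may increase from one occurrence to the next. With this convention,
\begin{equation}\label{eq:gamma}
\Gamma(J)\le C\kappa^C,\qquad\sum_j\bar\mu_ja_{ij}\Gamma(J,j)\le\Gamma(J,i).
\end{equation}
The second bound uses $\sum_j\bar\mu_ja_{ij}\delta_{jj'}\le\eta_0(j')$.

Cauchy--Schwarz and the Schur test give
\[
\|\eta_s\|_{\bar\mu}^2\le\kappa^{2s+1}\rho^{-1}\sum_{i,j}\bar\mu_i\bar\mu_j\delta_{ij}^2 .
\]
Let $I,I',I''$ be uniform nodes, independent of each other and of everything else. Given $P$, each of the variables $j_1,\dots,j_{2k},I,I',I''$ has law at most $\bar\mu$, and any two different ones have joint law at most $\bar\mu\otimes\bar\mu$. Since $n^{-2}\sum_{i,j}\delta_{ij}^2=2\rho h_G$, \eqref{eq:pair} gives
\begin{equation}\label{eq:moment}
\|\Gamma(J)\|_{L^2}\le C\sqrt{h_G}
\end{equation}
for every tuple $J$ formed from these variables. Here $L^2$ refers to the underlying probability space.

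\emph{Step 3: derivatives.} Let $0\le\mu\le\bar\mu$. For a forward expression $v$ occurring in $z$, let $v^\circ$ be its value at $\mu=0$. We have $|v_i-v_i^\circ|\le\Gamma(i)$, and if $v$ is label-free, then
\begin{equation}\label{eq:edge}
A_{ij}|v_i-v_j|\le\Gamma(i,j).
\end{equation}
Indeed, both bounds hold for coordinates and survive Lipschitz maps. They survive a shift because \eqref{eq:edge} and \eqref{eq:gamma} give $|(\bL_\mu v)_i|\le\Gamma(i)$.

Next, for a tuple $J$ of length $q\in\{1,2,3\}$, we claim that
\begin{equation}\label{eq:two}
|\partial_Jv_i|\le\rho^{-q}\Gamma(J,i),\quad\sum_i\bar\mu_i|\partial_Jv_i|\le\rho^{1-q}\Gamma(J).
\end{equation}
Derivatives of coordinates vanish. For a composition, the chain rule gives a sum of products indexed by partitions of $J$, with bounded coefficients. Apply the required bound of \eqref{eq:two} to one factor. Bound every other factor, of order $q'$ say, by $C\kappa^C\rho^{-q'}$. For a shift,
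\begin{multline*}
\partial_J(\bL_\mu v)_i=\sum_j\mu_ja_{ij}\,\partial_J(v_i-v_j)\\
+\sum_{j\in J}a_{ij}\,\partial_{J\setminus j}(v_i-v_j).
\end{multline*}
The first sum obeys both bounds, by \eqref{eq:gamma} and the symmetry of $a_{ij}$. Each term of the second sum has absolute value at most $a_{ij}\rho^{1-q}\Gamma(J,i)$, where we use \eqref{eq:edge} if $q=1$. The two bounds for this term follow from $a_{ij}\le1/\rho$ and from \eqref{eq:gamma}, respectively. This proves \eqref{eq:two}.

Differentiating $\sum_i\mu_i(z_i-z_i^\circ)$ now gives
\begin{equation}\label{eq:derivative}
\big|\partial_J\big(R(\mu)-\mu^\top z^\circ\big)\big|\le\rho^{1-q}\Gamma(J),\qquad q=1,2,3 .
\end{equation}

\emph{Step 4: the uniform sample.} For $0\le t\le k$, let $\mu^t=\E[\pi_{S_0}\mid j_1,\dots,j_t]$. Then $\mu^0=\pi$, $\mu^k=\pi_{S_0}$ and $0\le\mu^t\le\bar\mu$. Direct calculation gives
\[
\mu^t-\mu^{t-1}=\frac{n-k}{k(n-t)}\big(\one_{\{j_t\}}-\nu^t\big),
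\]
where $\nu^t\le2\pi$ is the conditional law of $j_t$ given its predecessors. The prefactor is at most $1/k$. Expand a smooth function $F$ to first order at each step. The linear terms are martingale differences, and we bound the Taylor remainders by the triangle inequality. This yields
\begin{multline}\label{eq:martingale}
\|F(\mu^t)-F(\pi)\|_{L^2}\le\sqrt{\frac2k}\max_{s<k}\|\partial_{I'}F(\mu^s)\|_{L^2}\\
+\frac Ck\max_{\substack{1\le s\le k\\ i,i'\in\{j_s,I',I''\}}}\Big\|\sup_{0\le\mu\le\bar\mu}|\partial_i\partial_{i'}F(\mu)|\Big\|_{L^2}.
\end{multline}
The same argument applies when $F$ depends on the independent node $I$.

Put $\zeta_t(j)=\partial_jR(\mu^t)-\phi_j$ and $u=\sqrt k/D=1/(\rho\sqrt k)$. Apply \eqref{eq:martingale} to $F=\partial_IR$. By \eqref{eq:derivative} and \eqref{eq:moment}, we get $\|\zeta_t(I)\|_{L^2}\le C\sqrt{h_G}(u+u^2)$. The case $q=1$ of \eqref{eq:derivative} also gives the bound $C\sqrt{h_G}$. Since $\min\{1,u+u^2\}\le2u$,
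\begin{equation}\label{eq:zeta}
\|\zeta_t(I)\|_{L^2}\le C\sqrt{kh_G}/D .
\end{equation}
From now on let $F(\mu)=R(\mu)-\phi^\top\mu$, so that $\partial_jF(\mu^t)=\zeta_t(j)$. A second use of \eqref{eq:martingale} gives
\begin{equation}\label{eq:uniform}
\|F(\pi_{S_0})-F(\pi)\|_{L^2}\le C\sqrt{h_G}/D .
\end{equation}

\emph{Step 5: the exchanged nodes.} The bound \eqref{eq:zeta} also holds for $\zeta_k(j_s)$, for every $s\le2k$. If $s>k$, this is because the law of $j_s$ given $S_0$ is at most $2\pi$. If $s\le k$, let $S_0'$ be obtained from $S_0$ by replacing $j_s$ with $j_{k+1}$. Then $(S_0,j_s)$ and $(S_0',j_{k+1})$ have the same law, and \eqref{eq:derivative} gives
\[
|\partial_{j_{k+1}}R(\pi_{S_0'})-\partial_{j_{k+1}}R(\pi_{S_0})|\le\Gamma(j_s,j_{k+1})/D .
\]
By \eqref{eq:moment}, this reduces the claim to the case $s=k+1$.

The segment from $\pi_{S_0}$ to $\pi_S$ lies below $\bar\mu$. Taylor's theorem and \eqref{eq:derivative} give
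\begin{multline*}
|F(\pi_S)-F(\pi_{S_0})|\le\frac1k\sum_{j\in P}\chi_j|\zeta_k(j)|\\
+\frac1{kD}\sum_{i,j\in P}\chi_i\chi_j\Gamma(i,j).
\end{multline*}
Neither $\zeta_k$ nor $\Gamma$ depends on the rounding. By Lemma~\ref{lem:round} and Cauchy--Schwarz, the expectation of the right side is at most
\[
\frac\Lambda k\Big(\E\sum_{j\in P}\zeta_k(j)^2\Big)^{1/2}+\frac{2\Lambda^3}{kD}\Big(\E\sum_{i,j\in P}\Gamma(i,j)^2\Big)^{1/2}.
\]
This is at most $C\Lambda^3\sqrt{h_G}/D$. Together with \eqref{eq:uniform}, it proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:irregular}}
\label{app:irregular}

Split $U=U_1\cup U_2$ with $|U_2|=\lfloor k/4\rfloor$. Let each node of $U_1$ independently choose a uniform set of $b$ neighbors in $U'$. The degree of a node of $U'$ is then binomial with mean at most $0.9b$. For large $C_0$, all these degrees are at most $b$ with probability at least $1-2ke^{-b/270}\ge3/4$.

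Fix $T\subseteq U'$ with $0.4k\le|T|\le0.6k$. For $i\in U_1$, the variable $d_T(i)$ is hypergeometric with variance of order $b$, so its point probabilities are at most $C/\sqrt b$. For a small absolute $c_1>0$ and large $C_0$,
\[
\mathbb P\big(|d_T(i)-b/4|\le c_1\sqrt b\big)\le2^{-50}.
\]
The probability that, for some such $T$, this event holds at $k/10$ or more nodes of $U_1$ is at most $2^{2k}2^{2k}2^{-5k}=2^{-k}$. Fix an outcome that avoids both failures.

To complete the graph, list the nodes of $U'$ in order, repeating each as many times as its degree falls short of $b$. The list has length $b|U_2|$, and no node appears more than $b\le|U_2|$ times. Deal its entries cyclically to the nodes of $U_2$ as neighbors. The result is simple and $b$-regular.

Now let $|S|=k$ and $T=S\cap U'$. If $0.4k\le|T|\le0.6k$, then $|S\cap U_1|\ge0.15k$. At least $0.05k$ of these nodes have $|d_S(i)-b/4|>c_1\sqrt b$. Otherwise, the two sides of $G_S$ differ in size by at least $0.2k$. Their degree sums are equal, so $\sum_{i\in S}|d_S(i)-b/4|\ge0.05kb$. \qed

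\end{document}
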